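\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Identifying Epidemic Rates in Networks Using the\\ Fewest Virus and Antibody Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

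\begin{document}
\maketitle

\begin{abstract}
We ask how many exact measurements are needed to identify the infection and recovery rates of a discrete-time networked SIR epidemic when every estimator is allowed. Identification is understood locally. We assume known generic weights, a self-loop and an unknown generic initial infection at every node, and measurements taken from time step $2$ onward. If the minimum in-degree is $d$, the answer is $d+4$, unless some clique of $d+1$ nodes receives no edge from outside, in which case it is $d+3$. When neighborhoods overlap little and four time steps are available, we determine the exact trade-off between the two types of test. In particular, with zero, one or two antibody measurements, one needs $3d+4$, $2d+3$ or $d+2$ virus measurements. If only $m$ known nodes of a strongly connected network are initially infected, the optimum for late windows of fixed length is within one of $\min\{m+2,d+4\}$. With arbitrary costs, the cheapest identifying set cannot be approximated within any constant factor in polynomial time, even on trees, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
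\end{abstract}

\section{Introduction}
The networked SIR model describes a disease spreading among connected subpopulations. Its infection rate and recovery rate must usually be inferred from tests. Virus tests at a node reveal the infected proportion of its population, and antibody tests reveal the recovered proportion. Ye, Par\'e and Sundaram \cite{ye} introduced the Parameter Identification Measurement Selection (PIMS) problem, which asks for the cheapest set of exact measurements that determines the two rates. Their algorithm measures a node together with all of its in-neighbors and solves two one-step equations of the model. The number of measurements therefore grows with the degree, although only two numbers are sought.

It is natural to ask whether this is necessary. Feasibility in \cite{ye} is defined through algebraic operations on one-step equations whose left-hand sides have been measured. A general estimator could instead use measurements scattered over nodes and times, and eliminate the unobserved states nonlinearly. We ask how many measurements are needed when every estimator is allowed, and how many virus measurements an antibody measurement can replace.

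\subsection*{Related Work}
The closest work is \cite{ye}. It proves that PIMS is NP-hard, using equal edge weights and unequal costs. Its approximation guarantee \cite[Proposition~4.6]{ye} rests on a lower bound of three measurements, and gives the ratio $(d+4)/3$ for equal costs in our setting. Rank conditions for identifying the parameters of networked epidemics from observed states appear in \cite{pare,vrabac}; these works do not minimize the number of measurements. For a single population with an unknown detection ratio, the authors of \cite{pant} showed that one seroprevalence measurement restores identifiability.

Our work is also related to the generic analysis of networks. Identifiability of linear networks from a subset of nodes is studied in \cite{hendrickx}, and the recovery of hidden trajectories in \cite{berry}. Both use entire signals at the observed nodes, whereas we pay for each sample. For analytic models with $p$ unknowns, $2p+1$ generic experiments distinguish all distinguishable parameter values \cite{sontag}; here $p$ would grow with the size of the network. We borrow two standard ideas. Distinct self-loop weights create independent modes, as in structural controllability \cite{lin}. Generic rank deficiency is certified by multipliers called stresses, as in rigidity theory \cite{asimow}.

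\subsection*{Contributions}
Our results concern local identification for generic weights, rates and initial conditions. Every node has a self-loop, measurements start at time step $2$ or later, and every node is initially infected unless stated otherwise. Let $d$ be the minimum in-degree, not counting self-loops.

First, we determine the minimum number of measurements on every graph (Theorem~\ref{thm:count}). It is $d+4$, except when a clique of $d+1$ nodes has no incoming edge. Outside this case, the algorithm of \cite{ye} is exactly optimal for equal costs, among all estimators. For strongly connected graphs and late windows of fixed length, we also determine the minimum to within one for any known set of initially infected nodes (Theorem~\ref{thm:seeds}).

Next, suppose that two closed in-neighborhoods share at most $(d-2)/6$ nodes and that four time steps are available. We find the exact trade-off between the two types of measurement (Theorem~\ref{thm:tradeoff}). Each of the first two antibody measurements replaces $d+1$ virus measurements, while the third replaces only one.

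Finally, we show that arbitrary costs make the problem hard to approximate within any constant factor, even on trees, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). The main tool behind the exact counts is a localization result (Lemma~\ref{lem:local}), which reduces any set of measurements to a subnetwork with fewer nodes than there are measurements.

\subsection*{Notation and Terminology}
Vectors in $\mathbb{R}^{T+1}$ have coordinates $\phi[0],\dots,\phi[T]$, and $e_0,\dots,e_T$ is the standard basis. Let $u_k\triangleq e_0+\dots+e_{k-1}$, with $u_0=0$. Then $u_1,\dots,u_{T+1}$ is another basis, and $e_k=u_{k+1}-u_k$. A vector \emph{jumps} at $k\ge1$ if its coefficient on $u_k$ is nonzero. These coefficients sum to $\phi[0]$. The jump positions and the support of a subspace are the unions of those of its vectors. We write $\hat\phi(\mu)\triangleq\sum_k\phi[k]\mu^k$.

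\section{Model of the Epidemic Network}
Let $\G$ be a directed graph on $\mathcal V=\{1,\dots,n\}$ with a self-loop at every node. Let $\N_i$ be the set of in-neighbors of $i$ other than $i$, let $\Nb_i\triangleq\N_i\cup\{i\}$, and let $d\triangleq\min_i|\N_i|$. We use the model of \cite{ye}, with the sampling parameter absorbed into the rates $\theta=(\beta,\delta)$. With $q\triangleq1-\delta$, the susceptible, infected and recovered proportions satisfy
\begin{equation}\label{eq:sir}
\begin{aligned}
s_i[k+1]&=s_i[k](1-y_i[k]),\qquad\text{where } y_i[k]\triangleq\beta\textstyle\sum_{j\in\Nb_i}a_{ij}x_j[k],\\
x_i[k+1]&=qx_i[k]+s_i[k]y_i[k],\\
r_i[k+1]&=r_i[k]+\delta x_i[k].
\end{aligned}
\end{equation}
The weight matrix $A=(a_{ij})$ is known, and $a_{ij}=0$ for $j\notin\Nb_i$. A \emph{virus measurement} returns one value $x_i[k]$, and an \emph{antibody measurement} returns one value $r_i[k]$. A \emph{plan} $\I$ is a set of measurements with $t_1\le k\le t_2$. We write $n_x$ and $n_r$ for the numbers of measurements of the two types, and $n_x(j)$ and $n_r(j)$ for these numbers at node $j$.

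\section{Preliminaries}
The following assumptions are in force unless stated otherwise.

\begin{assumption}\label{ass:weights}
We have $\beta>0$ and $\delta\in(0,1)$. For every $i$, we have $a_{ij}>0$ for all $j\in\Nb_i$, and $\beta\sum_ja_{ij}<1$.
\end{assumption}
\begin{assumption}\label{ass:init}
The vector $z\triangleq x[0]\in(0,1)^n$ is unknown, $s_i[0]=1-z_i$, and $r_i[0]=0$.
\end{assumption}
\begin{assumption}\label{ass:window}
The measurement window satisfies $2\le t_1<t_2$. We set $T\triangleq t_2$.
\end{assumption}

A property holds \emph{generically} if it holds for all points $(A,\theta,z)$ outside the zero set of a nonzero polynomial. In proofs we also use \emph{specializations}, in which some off-diagonal weights and some entries of $z$ are zero. At all these points, $s_i[k]>0$ and $0\le y_i[k]<1$. The rank of a Jacobian at a specialization is at most its generic rank.

\begin{definition}
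A plan is \emph{identifying} if, at a generic point, every $(\theta',z')$ sufficiently close to $(\theta,z)$ that gives the same measured values has $\theta'=\theta$.
\end{definition}

Let $J$ and $J_z$ be the Jacobians of the measured values with respect to $(\theta,z)$ and $z$. By the constant rank theorem, a plan is identifying if and only if generically
\begin{equation}\label{eq:rank}
\rank J=\rank J_z+2.
\end{equation}
If it is not, then through a generic point passes a curve on which $\theta$ varies while the data stay fixed, so no estimator can recover $\theta$. A window contains only finitely many plans. Our lower bounds therefore also apply when measurements are chosen adaptively or with knowledge of $A$.

Since $r_j[k]=\delta\sum_{l<k}x_j[l]$, we represent the measurement $x_j[k]$ by the vector $e_k$ at node $j$, and $r_j[k]$ by $u_k$. Let $M_j$ be the span of the measurement vectors at $j$, and let $\rho\triangleq\sum_j\dim M_j$. We call a plan \emph{independent} if $\rho=|\I|$.

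\begin{fact}\label{fact:jumps}
No vector of $M_j$ jumps at $1$, and $M_j$ has at most $2n_x(j)+n_r(j)$ jump positions. If the measurement vectors at $j$ are dependent, this bound drops by two, and $n_x(j)\ge1$ and $n_r(j)\ge2$.
\end{fact}
The first sentence follows from $t_1\ge2$ and $e_k=u_{k+1}-u_k$. A dependency must involve some $e_k$, and both of its jumps must be shared with other measurement vectors. It must also involve some $u_k$, whose coordinate $0$ can only be cancelled by another $u_l$.

\begin{lemma}\label{lem:rank}
Let $\I$ be identifying, and let $\nu$ be the generic value of $\rho-\rank J_z$.\\
$(a)$ We have $\rank J_z\le|\I|-2$ and $\nu\ge1$. If $\I$ is independent, then $\nu\ge2$.\\
$(b)$ If the measured values depend on only $m$ entries of $z$, then $\I$ contains an identifying plan of size at most $m+2$.
\end{lemma}
\begin{proof}
All measured values are linear combinations of $\rho$ of them, with coefficients depending only on $\delta$. Hence $\rank J\le\min\{|\I|,\rho+1\}$, and $(a)$ follows from \eqref{eq:rank}. For $(b)$, keep a basis of the rows of $J$; this preserves its kernel.
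\end{proof}

We now describe the deficiency $\rho-\rank J_z$. For fixed $\theta$, the trajectories of \eqref{eq:sir} are the solutions of
\begin{equation}\label{eq:implicit}
\frac{x_j[k+1]-qx_j[k]}{1-x_j[k]-\delta\sum_{l<k}x_j[l]}-\beta\sum_{w}a_{jw}x_w[k]=0,\qquad j\in\mathcal V,\ 0\le k<T.
\end{equation}
Let $g_{j,k}$ be the gradient of equation $(j,k)$ with respect to $x_j[0],\dots,x_j[T]$. Writing $s=s_j[k]$ and $y=y_j[k]$, we have
\begin{equation}\label{eq:g}
s\,g_{j,k}=e_{k+1}+(1-B_{j,k})e_k+\delta y\,u_k=u_{k+2}-B_{j,k}u_{k+1}+C_{j,k}u_k,
\end{equation}
where $B_{j,k}\triangleq1+q-y+\beta a_{jj}s>0$ and $C_{j,k}\triangleq q(1-y)+\beta a_{jj}s>0$. For $\phi$ with $\phi[T]=0$, define $D_j\phi\triangleq\sum_{k<T}\phi[k]g_{j,k}$. If the first and last nonzero coordinates of $\phi$ are $k\ge1$ and $l$, then by \eqref{eq:g},
\begin{equation}\label{eq:ends}
\text{the first jump of $D_j\phi$ is at $k$ and its last jump is at $l+2$.}
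\end{equation}

\begin{definition}
A \emph{stress} is a family $\lambda=(\lambda_j)_{j\in\mathcal V}$ of vectors with $\lambda_j[T]=0$ such that
\begin{equation}\label{eq:stress}
D_j\lambda_j-\beta\sum_{i\ne j}a_{ij}\lambda_i\in M_j\qquad\text{for all } j.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:dim}
At every point, including specializations, the stresses form a space of dimension $\rho-\rank J_z$.
\end{lemma}
\begin{proof}
The $nT$ gradients of \eqref{eq:implicit} with respect to all the $x_j[k]$ are triangular in time, hence independent. They therefore span the annihilator of the $n$-dimensional image of $\partial x/\partial z$. The left side of \eqref{eq:stress} is the block at $j$ of their combination with coefficients $\lambda_i[k]$. Thus stresses correspond bijectively to the elements of $\bigoplus_jM_j$ that annihilate this image. These form a space of dimension $\rho-\rank J_z$.
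\end{proof}

In a specialization, call $w$ a \emph{leaf} of $j$ if $w$ is unmeasured, $z_w=0$, and $a_{jw}$ is the only nonzero off-diagonal weight involving $w$. Let $\mu_w\triangleq q+\beta a_{ww}$. At a leaf, $g_{w,k}=e_{k+1}-\mu_we_k$, so $D_w$ is injective with image $\{\phi:\hat\phi(\mu_w)=0\}$. This gives the following.

\begin{fact}\label{fact:leaf}
At a leaf $w$ of $j$, condition \eqref{eq:stress} is solvable if and only if $\hat\lambda_j(\mu_w)=0$, and then it determines $\lambda_w$. For generic $a_{ww}$, this requirement lowers the dimension of any given nonzero space of vectors $\lambda_j$ by one.
\end{fact}

For $\U\subseteq\mathcal V$, let $\G[\U]$ be the induced subnetwork. Call $j\in\U$ \emph{interior} if $\Nb_j\subseteq\U$, where $\Nb_j$ is taken in $\G$.

\begin{lemma}[Localization]\label{lem:local}
Let $\I$ be identifying. There is a set $\U$ containing all measured nodes, with $|\U|\le|\I|-2$, such that at a generic point of $\G[\U]$:\\
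$(a)$ the stresses form a space of dimension $\rho-|\U|\ge\nu$;\\
$(b)$ every stress vanishes at every node that is not interior.
\end{lemma}
\begin{proof}
Consider the sets $\U$ that contain the measured nodes and for which $J_z$, computed in $\G[\U]$, has generic rank $|\U|$. The set of measured nodes qualifies. Indeed, when $z$ and all off-diagonal weights vanish, each measurement at $j$ has a positive derivative in $z_j$ and zero derivative in the other entries. Choose a maximal such $\U$. Since $\G[\U]$ arises from $\G$ by specialization, $|\U|$ is at most the generic rank of $J_z$ in $\G$. Lemmas~\ref{lem:rank} and~\ref{lem:dim} give the size bound and $(a)$.

Take a point of $\G[\U]$ where the rank is $|\U|$. Suppose that some stress has $\lambda_j\ne0$ and that $w\in\N_j\setminus\U$. Attach $w$ as a leaf of $j$, with $a_{jw}$ small. The trajectories on $\U$ do not change, and by Fact~\ref{fact:leaf} the dimension of the stress space drops by one. By Lemma~\ref{lem:dim}, $J_z$ has rank $|\U|+1$ at a specialization of $\G[\U\cup\{w\}]$. This contradicts maximality.
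\end{proof}

\section{Measurement Selection Problem in Equal Cost Setting}
\subsection{Problem Formulation}
\begin{problem}
Given $\G$, $t_1$ and $t_2$, find the minimum size $\OPT$ of an identifying plan.
\end{problem}

Let $i$ have in-degree $d$, and let $k=t_1$. With equal costs, Algorithm~1 of \cite{ye} returns a plan of the same size as
\begin{equation}\label{eq:basic}
\{x_j[k]:j\in\Nb_i\}\cup\{x_i[k+1],\,r_i[k],\,r_i[k+1]\}.
\end{equation}
These $d+4$ measurements determine the rates uniquely:
\[
\delta=\frac{r_i[k+1]-r_i[k]}{x_i[k]},\qquad
\beta=\frac{x_i[k+1]-qx_i[k]}{(1-x_i[k]-r_i[k])\sum_ja_{ij}x_j[k]}.
\]

\subsection{Solving the Equal Cost Problem}
Call $\U$ a \emph{source clique} if $\Nb_j=\U$ for all $j\in\U$.

\begin{theorem}\label{thm:count}
Under Assumptions~\ref{ass:weights}--\ref{ass:window}, $\OPT=d+3$ if $\G$ has a source clique with $d+1$ nodes, and $\OPT=d+4$ otherwise. In particular, $\OPT=d+4$ on every strongly connected graph that is not complete.
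\end{theorem}
\begin{proof}
The plan \eqref{eq:basic} gives $\OPT\le d+4$. Inside a source clique with $d+1$ nodes, it depends on only $d+1$ entries of $z$, so Lemma~\ref{lem:rank}$(b)$ gives $\OPT\le d+3$.

Conversely, let $\I$ be identifying and take $\U$ from Lemma~\ref{lem:local}. There is a nonzero stress, hence an interior node. Therefore $d+1\le|\U|\le|\I|-2$, and $|\I|\ge d+3$. If equality holds, then $|\U|=d+1$ and every interior node $i$ has $\Nb_i=\U$. By the next lemma, $\U$ is then a source clique.
\end{proof}

\begin{lemma}\label{lem:tight}
If the set $\U$ in Lemma~\ref{lem:local} has $d+1$ nodes, then all of them are interior.
\end{lemma}
The proof is given in Section~\ref{app:tight} in the Appendix.

\begin{remark}
If all costs lie in $[c_{\min},c_{\max}]$ with $c_{\min}>0$, Theorem~\ref{thm:count} shows that Algorithm~1 of \cite{ye} is within a factor $\frac{d+4}{d+3}\cdot\frac{c_{\max}}{c_{\min}}$ of the cheapest identifying plan. Generic weights are essential for this. Suppose that $i'\notin\Nb_i$, $\Nb_{i'}=\Nb_i\cup\{i'\}$, and $a_{i'j}=a_{ij}$ for all $j\in\Nb_i$. Then $y_{i'}[k]-y_i[k]=\beta a_{i'i'}x_{i'}[k]$. Seven measurements now suffice for any $d$: take $x[k]$, $x[k+1]$ and $r[k]$ at both nodes, and $r_i[k+1]$.
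\end{remark}

\subsection{Few Initially Infected Nodes}
Knowing that some nodes start healthy reduces the number of unknowns. The next result shows that, for late measurements on a strongly connected graph, this is essentially its only benefit. The proof is given in Section~\ref{app:seeds} in the Appendix.

\begin{theorem}\label{thm:seeds}
Let $\G$ be strongly connected and let Assumption~\ref{ass:weights} hold. Modify Assumption~\ref{ass:init} so that $z_i\in(0,1)$ is unknown on a known set $\mathcal S_I$ of $m\ge1$ nodes, and $z_i=0$ elsewhere. For each fixed value of $t_2-t_1\ge1$ and all sufficiently large $t_1$,
\[
\min\{m+2,d+3\}\le\OPT\le\min\{m+2,d+4\}.
\]
\end{theorem}

\section{Measurement Selection Problem with Limited Antibody Tests}
\subsection{Problem Formulation}
The two types of test need not be equally available, which leads to the following problem.

\begin{problem}
Given an integer $b\ge0$, find the minimum number $X(b)$ of virus measurements in an identifying plan with at most $b$ antibody measurements.
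\end{problem}

The answer depends on the overlap $\kappa\triangleq\max_{i\ne j}|\Nb_i\cap\Nb_j|$ between neighborhoods. For example, $\kappa=2$ for hypercubes and for undirected graphs without cycles of length three or four. The next theorem applies to these graphs once $d\ge14$.

\begin{theorem}\label{thm:tradeoff}
Suppose that Assumptions~\ref{ass:weights}--\ref{ass:window} hold, $t_2\ge t_1+3$, and $d\ge6\kappa+2$. Then
\[
X(b)=\begin{cases}
3d+4,&b=0,\\
2d+3,&b=1,\\
\max\{1,\lceil(2d+5-b)/2\rceil\},&2\le b\le3d+3,\\
0,&b\ge3d+4.
\end{cases}
\]
\end{theorem}

\subsection{Solving the Limited Antibody Problem}
We start with three plans that work on every graph; see Section~\ref{app:plans} in the Appendix for the proof.

\begin{lemma}\label{lem:plans}
For any node $i$ and $t_1\le k\le t_2-3$, the following plans are identifying:\\
$(a)$ $\{x_j[k],x_j[k+1],x_j[k+2]:j\in\Nb_i\}\cup\{x_i[k+3]\}$;\\
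$(b)$ $\{x_j[k],x_j[k+1]:j\in\Nb_i\}\cup\{x_i[k+2],r_i[k]\}$;\\
$(c)$ $\{r_j[k],r_j[k+1],r_j[k+2]:j\in\Nb_i\}\cup\{r_i[k+3]\}$.
\end{lemma}

On the complete graph, plan $(a)$ and Lemma~\ref{lem:rank}$(b)$ give $X(0)\le d+3$. Thus Theorem~\ref{thm:tradeoff} needs some restriction on the overlap.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Lemma~\ref{lem:plans} gives the upper bounds for $b=0$, $b=1$ and $b\ge3d+4$, and \eqref{eq:basic} gives the one for $b=2$. In \eqref{eq:basic}, $\delta$ is computed from $x_i[k]$, $r_i[k]$ and $r_i[k+1]$ alone. We may therefore replace $x_i[k+1]$ by $r_i[k+2]$, and replace $x_j[k]$ by $r_j[k]$ and $r_j[k+1]$ at any $c$ in-neighbors. This gives $(n_x,n_r)=(d+1-c,\,3+2c)$ for $0\le c\le d$, which proves the remaining upper bounds.

For the lower bounds, we show that every identifying plan satisfies
\begin{equation}\label{eq:goal}
\begin{gathered}
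2n_x+n_r\ge2d+5,\qquad n_x=0\Rightarrow n_r\ge3d+4,\\
n_r=0\Rightarrow n_x\ge3d+4,\qquad n_r=1\Rightarrow n_x\ge2d+3.
\end{gathered}
\end{equation}
Note that $\kappa\ge1$, so $d\ge4\kappa+4\ge8$. We may assume that $|\I|\le3d+3$, since otherwise \eqref{eq:goal} is immediate. Take $\U$ from Lemma~\ref{lem:local}, and work at a generic point of $\G[\U]$. There, for all $j$ and $k$,
\begin{equation}\label{eq:generic}
B_{j,k}\ne1\qquad\text{and}\qquad\frac{B_{j,k}}{s_j[k]}\ne\frac{C_{j,k+1}}{s_j[k+1]},
\end{equation}
because at $z=0$ we have $s_j[k]=1$, $B_{j,k}=1+\mu_j$ and $C_{j,k}=\mu_j$.

\emph{Step 1: the support of the stresses.} Let $\W\ne\emptyset$ be the set of nodes at which some stress is nonzero, and let $\Lambda_i\triangleq\{\lambda_i:\lambda\text{ is a stress}\}$. Nodes of $\W$ are interior. Four interior nodes would give $|\U|\ge4(d+1)-6\kappa>3d+1$, so $|\W|\le3$. For $i\in\W$, define its private in-neighbors by
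\[
\mathcal P_i\triangleq\N_i\setminus\bigcup_{i'\in\W\setminus\{i\}}\Nb_{i'},\qquad\text{so that}\quad|\mathcal P_i|\ge d-(|\W|-1)\kappa>0.
\]
These sets are disjoint from each other and from $\W$. At $j\in\mathcal P_i$, condition \eqref{eq:stress} says that $\Lambda_i\subseteq M_j$.

By Fact~\ref{fact:jumps}, no component of a stress jumps at $1$; that is, $\lambda_i[0]=\lambda_i[1]$ for all $i$. By \eqref{eq:stress} at $i$, the vector $D_i\lambda_i$ does not jump at $1$ either. Its coefficient on $u_1$ is $\lambda_i[0](C_{i,1}/s_i[1]-B_{i,0}/s_i[0])$. Hence \eqref{eq:generic} gives $\lambda_i[0]=0$ for all $i$.

\emph{Step 2: the measurements at a private in-neighbor.} Let $i\in\W$ and $j\in\mathcal P_i$. We claim the following.
\begin{itemize}
\item[(i)] $2n_x(j)+n_r(j)\ge\dim\Lambda_i+1$.
\item[(ii)] If $n_r(j)\le1$, then $n_x(j)\ge|\supp\Lambda_i|\ge\dim\Lambda_i$.
\item[(iii)] If $n_r(i)=0$, then $|\supp\Lambda_i|\ge\dim\Lambda_i+1$.
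\end{itemize}
For (i), the coefficients of each $\lambda_i$ on the $u_k$ sum to zero. So $\Lambda_i$ has at least $\dim\Lambda_i+1$ jump positions, and Fact~\ref{fact:jumps} applies. For (ii), a vector of $M_j$ that vanishes at coordinate $0$ cannot involve a single antibody vector. For (iii), coordinate $0$ of \eqref{eq:stress} at $i$ reads
\begin{equation}\label{eq:positive}
\sum_{k\ge1}\lambda_i[k]\,y_i[k]/s_i[k]=0,
\end{equation}
which is a linear condition with positive coefficients.

\emph{Step 3: the case $|\W|\ge2$.} There are at least $\min\{2(d-\kappa),3(d-2\kappa)\}=2(d-\kappa)$ private in-neighbors. By (i), $2n_x+n_r\ge4(d-\kappa)\ge3d+4$, which proves the first line of \eqref{eq:goal}. If $n_r=0$, then (ii) and (iii) give $n_x\ge4(d-\kappa)\ge3d+4$. If $n_r=1$, then (iii) applies to all but at most one node of $\W$, so $n_x\ge\min\{3(d-\kappa),5(d-2\kappa)\}\ge2d+3$.

\emph{Step 4: the case $\W=\{i\}$.} Now $\mathcal P_i=\N_i$, $\dim\Lambda_i\ge\nu$, and $D_i\Lambda_i\subseteq M_i$.

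We first prove $2n_x+n_r\ge2d+5$. If $2n_x(j)+n_r(j)\ge3$ for all $j\in\N_i$, this follows from $3d\ge2d+5$. Otherwise $\Lambda_i$ has exactly two jump positions, so it is spanned by some $\phi=e_k+\dots+e_l$ with $k\ge1$. By \eqref{eq:g} and \eqref{eq:generic}, $D_i\phi$ jumps at $k$, $k+1$ and $l+2$. The spaces $M_j$ with $j\in\Nb_i$ thus have at least $2d+3$ jump positions in total. Since $\nu\le1$, the plan is not independent by Lemma~\ref{lem:rank}. Fact~\ref{fact:jumps} then gives $2n_x+n_r\ge2d+5$.

In the three remaining cases the plan is independent by Fact~\ref{fact:jumps}, so $\dim\Lambda_i\ge2$.

Suppose $n_x=0$. Each in-neighbor has an antibody measurement at every jump position of $\Lambda_i$. If there are four or more positions, then $n_r\ge4d\ge3d+4$. Otherwise $\Lambda_i=\spn\{u_l-u_k,\,u_m-u_l\}$ for some $k<l<m$. By \eqref{eq:ends}, $M_i$ jumps at the four positions $k,l,l+1,m+1$. Hence $n_r\ge3d+4$.

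Suppose $n_r=0$. If $|\supp\Lambda_i|\ge4$, then $n_x\ge4d$ by (ii). Otherwise, by (iii), the support consists of three times $k<l<m$, and $\Lambda_i$ is the plane \eqref{eq:positive} on this support. It contains vectors with supports exactly $\{k,l\}$ and $\{l,m\}$. Their images under $D_i$ vanish at coordinate $0$. By \eqref{eq:ends}, the first image is nonzero at coordinates $k$ and $l+1$, and the second at $l$ and $m+1$. Hence $n_x(i)\ge4$ and $n_x\ge3d+4$.

Suppose $n_r=1$. If $|\supp\Lambda_i|\ge3$, then $n_x\ge3d$ by (ii). Otherwise $\Lambda_i=\spn\{e_k,e_l\}$ with $k<l$, so $g_{i,k},g_{i,l}\in M_i$. At a time when $x_i$ is not measured, a vector of $M_i$ equals either zero or its own coordinate $0$. The coordinates $0$, $k$ and $k+1$ of $s_i[k]g_{i,k}$ are
\[
\delta y_i[k],\qquad 1-B_{i,k}=\delta y_i[k]-C_{i,k},\qquad 1.
\]
The last two are nonzero and differ from the first. So $x_i[k]$ and $x_i[k+1]$ are measured, and likewise $x_i[l+1]$. Hence $n_x\ge2d+3$.
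\end{proof}

\section{Measurement Selection Problem in General Cost Setting}
We now give each measurement its own nonnegative cost, as in \cite{ye}, while still allowing every estimator. We use the following result.

\begin{lemma}[{\cite[Theorem~1.1(a)]{bglr}}]\label{lem:sparse}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates, within any constant factor, the minimum number of nonzero entries of a nonzero real vector in the kernel of a given integer matrix.
\end{lemma}

\begin{theorem}\label{thm:hard}
Under Assumptions~\ref{ass:weights}--\ref{ass:window}, the minimum cost of an identifying plan cannot be approximated within any constant factor in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if $\G$ is an undirected tree with self-loops.
\end{theorem}
The proof is given in Section~\ref{app:hard} in the Appendix.

\section{Conclusion}
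For generic networks with self-loops in which every node is initially infected, we determined the least number of exact measurements, taken from time step $2$ onward, that locally identify the two rates. For small neighborhood overlap we also found the exact trade-off between virus and antibody measurements. The lower bounds apply to unique identification as well. The plans attaining $d+4$, and $X(b)$ for $2\le b\le3d+3$, identify the rates uniquely; for the other plans we proved only local identification. The gap of one in Theorem~\ref{thm:seeds} and the trade-off for large overlap remain open.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:tight}}\label{app:tight}
Every interior node $i$ has $\Nb_i=\U$, and $\rho\ge|\U|+1=d+2$. Suppose that $j\in\U$ is not interior. Replace $\I$ by an independent subplan of size $d+2$. By Lemma~\ref{lem:dim}, it has a nonzero stress in $\G[\U]$, and this is also a stress for the original plan. At generic points it therefore satisfies $\lambda_j=0$. Normalizing and passing to limits, we obtain:
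\begin{equation}\label{eq:inner}
\text{every specialization of $\G[\U]$ has a nonzero stress with $\lambda_j=0$.}
\end{equation}

Let $p_i$ be the number of measurements at $i$. Call $i\in\U$ a \emph{spare} if $p_i=0$, and a \emph{hub} if $i$ is interior and $p_i\ge2$. Since $\sum_{i\in\U}(p_i-1)=1$, the number of spares is
\begin{equation}\label{eq:spares}
\sum_{i:\,p_i\ge2}(p_i-1)-1.
\end{equation}
We specialize as follows. Set $z=0$ outside the hubs, make some spares leaves of hubs, and set all other off-diagonal weights to zero. Any spare can be a leaf of any hub, since hubs have $\Nb_i=\U$. The remaining parameters are generic. Every node then evolves as if it were isolated.

At a node $i$ that is not a leaf, \eqref{eq:stress} reads $D_i\lambda_i\in M_i$. By Lemma~\ref{lem:dim} for a single node, its solution space has dimension $\max\{p_i-1,0\}$. By Fact~\ref{fact:leaf}, a hub with $p_i-1$ leaves has $\lambda_i=0$, and the stress vanishes on its leaves too.

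The limit argument for \eqref{eq:inner} gives a stress that vanishes at all non-interior nodes simultaneously. If every hub could receive $p_i-1$ leaves, that stress would vanish everywhere. So there are too few spares. By \eqref{eq:spares}, every node with $p_i\ge2$ is then a hub, and exactly one spare is missing. In particular, $p_j\le1$.

Give one hub $i$ only $p_i-2$ leaves, and give every other hub its full number. This uses all spares. The conditions at $i$ and its leaves confine $\lambda_i$ to a line $L$. Now make $a_{ij}$ positive, if it is not already. No trajectory changes, since $x_j\equiv0$. For the stress in \eqref{eq:inner}, condition \eqref{eq:stress} at $j$ leaves three cases.
\begin{itemize}
\item If $j$ is a leaf of $i$, then $\lambda_i=0$.
\item If $p_j=1$, then $\lambda_i$ lies in the line $M_j$.
\item If $j$ was a leaf of another hub $i'$, then $a_{ij}\lambda_i=-a_{i'j}\lambda_{i'}$. The conditions at $i'$ and its other leaves confine $\lambda_{i'}$ to a line $L'$.
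\end{itemize}
In each case, $\lambda_i=0$ would force the whole stress to vanish. So the first case is impossible, and $L=M_j$ or $L=L'$.

Neither of these lines depends on $z_i$, on $a_{ii}$, or on the self-loop weights of the leaves of $i$. Fix all other parameters. There is then a fixed vector $\phi\ne0$ such that $D_i\phi\in M_i$, and $\hat\phi(\mu_w)=0$ for each leaf $w$ of $i$. This holds for generic values of the listed parameters, and by continuity for all values. A nonzero polynomial has finitely many roots, so $i$ has no leaves and $p_i=2$.

At $z_i=0$ we have $D_i\phi=\phi^+-\mu_i\phi$, where $\phi^+\triangleq\sum_{k<T}\phi[k]e_{k+1}$. Varying $\mu_i$ gives $M_i=\spn\{\phi,\phi^+\}$. Since $\phi^+$ does not jump at $1$, we have $\phi[0]=\phi^+[1]=\phi^+[0]=0$. Thus every vector of $M_i$ vanishes at coordinate $0$, and both measurements at $i$ are virus measurements. The vectors $\phi$ and $\phi^+$ are supported on the same two times, so $\phi$ is a multiple of some $e_k$ with $k\ge2$. For $z_i>0$, however, coordinate $0$ of $D_ie_k$ is $\delta y_i[k]/s_i[k]\ne0$. This contradicts $D_i\phi\in M_i$.\hfill$\square$

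\subsection{Proof of Theorem~\ref{thm:seeds}}\label{app:seeds}
Lemma~\ref{lem:rank} remains valid with $z$ restricted to $\mathcal S_I$. For $k\ge n$, all $x_j[k]$ are positive, since $\G$ is strongly connected. So \eqref{eq:basic} is identifying, and Lemma~\ref{lem:rank}$(b)$ gives the upper bound.

Every plan is a shift, by some $t\ge0$, of one of finitely many plans in the window starting at time $2$. Shifting preserves independence. Fix one of these plans and an independent subplan of size $p\triangleq\min\{m,\rho,d+1\}$. We show that $J_z$ has generic rank at least $p$ for all large $t$. For an identifying plan, Lemma~\ref{lem:rank}$(a)$ then gives $p<\rho$, and hence $|\I|\ge\min\{m,d+1\}+2$.

Let $\Gamma\triangleq qI+\beta A$. At $z=0$, the gradients of $x_i[k]$ and $r_i[k]/\delta$ with respect to all $n$ initial values are the $i$th rows of $\Gamma^k$ and $(\Gamma^k-I)(\Gamma-I)^{-1}$. The $p$ gradients of the shifted subplan thus form a matrix $F\Gamma^t+F_0$, where $F$ and $F_0$ do not depend on $t$. Each row of $F$ is the $i$th row of $f(\Gamma)(\Gamma-I)^{-1}$, where the polynomial $f$ is the image of the measurement vector under $u_k\mapsto\mu^k$.

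\emph{The matrix $F$ has generic rank $p$.} Suppose node $i$ has $p_i\ge1$ measurements. Since $p\le d+1$, we can greedily assign $p_i-1$ unmeasured in-neighbors to each such $i$, all distinct. Keep only these edges and the diagonal. The $i$th row of $f(\Gamma)$ then has the entry $f(\mu_i)$ in column $i$, and $\Gamma_{iw}(f(\mu_w)-f(\mu_i))/(\mu_w-\mu_i)$ in each assigned column $w$. The $p_i$ polynomials at $i$ are independent, so their values at $p_i$ generic points form a nonsingular matrix. This proves the claim.

Now let $\Gamma$ be close to a diagonal matrix with distinct entries. Write $\Gamma=V\operatorname{diag}(\zeta_1,\dots,\zeta_n)V^{-1}$, with the eigenvalues labelled by the nodes. Fix $\mathcal S\subseteq\mathcal S_I$ of size $p$.

\emph{No $p\times p$ minor of $V^{-1}$ with columns $\mathcal S$ vanishes identically.} Some such minor is nonzero, because these columns are independent. It therefore suffices to show that analytic continuation in the complex entries of $\Gamma$ can permute the eigenvalues, and hence the left eigenvectors, arbitrarily. Given an edge $(v,w)$ with $v\ne w$, keep only the diagonal and a directed cycle $\mathcal C$ through this edge. Set $\Gamma_{vv}=\Gamma_{ww}$, with no other equalities on the diagonal. The cycle block has characteristic polynomial $\prod_{j\in\mathcal C}(\zeta-\Gamma_{jj})-\pi$, where $\pi$ is the product of the entries along the cycle. Moving $\pi$ once around a small circle centered at $0$ exchanges $\zeta_v$ and $\zeta_w$ and fixes the other eigenvalues. Since $\G$ is connected, these transpositions generate all permutations.

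The determinant of the columns $\mathcal S$ of $F\Gamma^t+F_0$ has the form
\[
\Delta(t)=\sum_{\mathcal Z\subseteq\mathcal V,\ |\mathcal Z|\le p}c_{\mathcal Z}\Big(\prod_{v\in\mathcal Z}\zeta_v\Big)^t,
\]
because each $\zeta_v^t$ multiplies a matrix of rank at most one. For $|\mathcal Z|=p$, the Cauchy--Binet formula gives $c_{\mathcal Z}=\det(FV)_{\cdot,\mathcal Z}\,\det(V^{-1})_{\mathcal Z,\mathcal S}$. By the two claims, we can choose a real $\Gamma$ for which some $c_{\mathcal Z}$ is nonzero and the products $\prod_{v\in\mathcal Z}\zeta_v$ are positive and distinct. Then $\Delta(t)\ne0$ for all large $t$. For each such $t$, $\Delta(t)$ is a nonzero polynomial in the entries of $\Gamma$. Hence $J_z$ has generic rank at least $p$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:plans}}\label{app:plans}
Write $s_l,x_l,r_l$ for the states of node $i$ at time $k+l$, and let $f_l\triangleq\sum_ja_{ij}x_j[k+l]$. For each plan we give two identities involving only $\theta$ and the data. It suffices to show that their Jacobian in $\theta$, with the data held fixed, is generically nonsingular. We check this at the specialization in which $i$ is isolated and $z_i>0$. There $f_l=a_{ii}x_l$. We put $\alpha\triangleq\beta a_{ii}$ and $\gamma_l\triangleq x_{l+1}/x_l$, so that $\gamma_l=q+\alpha s_l$.

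$(a)$ Let $\psi_l(q)\triangleq(x_{l+1}-qx_l)/f_l$, which equals $\beta s_l$. The identities are $\psi_{l+1}=\psi_l(1-\beta f_l)$ for $l=0,1$. At the specialization they read $(\gamma_l-\gamma_{l+1})/x_l=\alpha(\gamma_l-q)$. Their Jacobian determinant in $(\alpha,q)$ is $\pm\alpha^2(s_0-s_1)\ne0$.

$(b)$ Now $s_0$ is known. The identities are $\psi_0=\beta s_0$ and $\psi_1=\beta s_0(1-\beta f_0)$. At the specialization they are equivalent to $\gamma_0=q+\alpha s_0$ and $\gamma_0-\gamma_1=\alpha^2s_0x_0$. The determinant is $\pm2\alpha s_0x_0\ne0$.

$(c)$ The data give $\delta f_0$, $\delta f_1$, and the functions $s_l(\delta)=1-r_l-(r_{l+1}-r_l)/\delta$ for $l=0,1,2$. The identities are $s_{l+1}(\delta)/s_l(\delta)+(\beta/\delta)(\delta f_l)=1$ for $l=0,1$. Since $s_l'(\delta)=x_l/\delta$, row $l$ of the Jacobian in $(\delta,\beta/\delta)$ at the specialization is
\[
x_l\begin{bmatrix}\dfrac1\delta\Big(\alpha+\dfrac{\alpha x_l-\delta}{s_l}\Big)&\ \delta a_{ii}\end{bmatrix}.
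\]
The two rows are generically independent, because
\[
\frac{\alpha x_1-\delta}{s_1}-\frac{\alpha x_0-\delta}{s_0}=\frac{\alpha x_0\big(\alpha(s_0+x_0)-2\delta\big)}{s_1},
\]
which is nonzero when $\alpha\ne2\delta$ and $z_i$ is small.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Let $Q$ be a $0/1$ matrix with no zero row. Set $t_1=2$, index the columns of $Q$ by the times $2,\dots,T-1$, and let $K_h$ be the support of row $h$.

We build a tree with a center $c$. For each row $h$, join a \emph{link} $\ell_h$ to $c$ and to two new nodes $v_h$ and $w_h$. Call $c$ and all $v_h,w_h$ \emph{terminals}, and attach a path of $T$ new nodes to each terminal. Let $\I_0$ contain, for every $h$:
\begin{itemize}
\item $x_{\ell_h}[k]$ and $r_{\ell_h}[k]$ for $2\le k\le T$;
\item $x_{w_h}[k]$ for $k\in K_h$;
\item $r_{v_h}[2]$, and $x_{v_h}[k]$ for $k\in\{2,\dots,T-1\}\setminus K_h$.
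\end{itemize}
For a set $R$ of rows, let $\I_R\triangleq\I_0\cup\{r_{v_h}[T]:h\in R\}$. We claim that $\I_R$ is identifying if and only if the rows in $R$ are linearly dependent.

The data determine $\delta$ and all $y_{\ell_h}[k]$ with $2\le k<T$. For $h\in R$, they also determine $\sum_{k\in K_h}x_{v_h}[k]$. Summing the definition of $y_{\ell_h}[k]$ over $K_h$ shows that they determine
\[
\frac{\eta_h}{\beta}-\sum_{k\in K_h}x_c[k],\qquad\text{where }\eta_h\triangleq\frac1{a_{\ell_hc}}\sum_{k\in K_h}y_{\ell_h}[k].
\]
Suppose that $\omega\ne0$ is supported on $R$ and $\omega^\top Q=0$. Then the data determine both $\sum_h\omega_h\eta_h$ and its quotient by $\beta$. This sum is generically nonzero: if $\omega_h\ne0$ and $a_{\ell_hc}\to0$, then $\eta_h\to\infty$ while the other terms stay bounded. Hence $\beta$ is determined.

Conversely, suppose that the rows in $R$ are independent. For fixed $\theta$, the values $z_{\ell_h}$ and $x_j[k]$, for terminals $j$ and $0\le k\le T$, are local coordinates for $z$. To see this, give links and terminals depth $0$. The value $x_j[k]$ depends only on initial values at smaller depth than $k$, and on the one at depth $k$ on the path of $j$. Its derivative in the latter is positive, so the Jacobian is triangular and nonsingular.

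We may therefore change $1/\beta$ by a small $\varepsilon$, keep $\delta$ and all $z_{\ell_h}$, and prescribe changes $\xi_j[k]=O(\varepsilon)$ of the terminal trajectories. By induction on $k$, the link trajectories are unchanged provided that
\begin{equation}\label{eq:link}
a_{\ell_hc}\,\xi_c[k]+a_{\ell_hv_h}\xi_{v_h}[k]+a_{\ell_hw_h}\xi_{w_h}[k]=\varepsilon y_{\ell_h}[k],\qquad0\le k<T.
\end{equation}
By independence, choose $\xi_c$ with $\sum_{k\in K_h}\xi_c[k]=\varepsilon\eta_h$ for all $h\in R$. Solve \eqref{eq:link} with $\xi_{w_h}[k]=0$ for $k\in K_h$, and with $\xi_{v_h}[k]=0$ for $k\notin K_h$. Then $\sum_{k<T}\xi_{v_h}[k]=0$ for $h\in R$, so no measured value changes. This proves the claim.

Now let $H$ be an integer matrix whose $m$ rows are linearly dependent. By Lemma~\ref{lem:sparse} applied to $H^\top$, it is hard to approximate the least number of dependent rows. The entries of $H\xi$ can be computed from $\xi$ by polynomially many steps, each defining a new variable as minus the sum of one or two distinct earlier variables. Indeed, such steps implement negation, copying, addition and doubling.

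Let $Q$ have one column for each variable, one $0/1$ row expressing each step, and one unit row for each of the $m$ output variables. The step rows are independent, and on their common kernel the output rows restrict to the rows of $H$. So the step rows together with a set of output rows are dependent exactly when the corresponding rows of $H$ are dependent.

Assign cost $0$ to $\I_0$ and to $r_{v_h}[T]$ for step rows $h$. Assign cost $1$ to $r_{v_h}[T]$ for output rows, and cost $m+1$ to every other measurement. Enlarging a plan preserves identification. By the claim, the minimum cost therefore equals the least number of dependent rows of $H$.\hfill$\square$

\end{document}
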